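# THE IMPLICITLY RESTARTED LANCZOS METHOD WITH LEJA SHIFTS CAN RETURN WRONG EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Reichel and Sorensen proposed Leja points as shifts for the implicitly restarted Lanczos method and proved asymptotic convergence bounds. We show that, with these shifts and in exact arithmetic, small residuals need not identify the $k$ smallest eigenvalues unless the tolerance is exponentially small in $k$. Let $p$ be the number of shifts per restart. For every fixed integer ratio $k/p$ and all large $p$, we construct a symmetric matrix of order $n=O(k)$, with spectrum in $[-1,1]$ and gaps at least $n^{-4}$, on which both of their adaptive Leja algorithms fail. After two restarts the $k$ smallest Ritz pairs have exponentially small residuals, although two fifths of the eigenvalues have been skipped. This happens for every unit initial vector whose eigenvector components have modulus at least $n^{-2}$. For Leja points on the optimal fixed interval, failure occurs for all $p\ge1$ and $k\ge5$, and the tolerance required in the worst case is $g^{k+O(1)}$ as the smallest gap $g$ tends to zero. We also show that one comparison with the smallest shift detects every wrong answer, provided that the tolerance is at most $1/11$ of the product of the smallest gap and the smallest component.

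**Key words.** Lanczos method, implicit restart, Leja points, stopping criterion.

**AMS subject classification.** 65F15.

## 1. Introduction.

The implicitly restarted Lanczos (IRL) method computes the $k$ smallest eigenvalues of a symmetric matrix from Krylov subspaces of dimension $k+p$. Each restart applies a polynomial filter with $p$ zeros, called shifts. Sorensen [15] used the unwanted Ritz values, or exact shifts. Calvetti, Reichel and Sorensen [7] observed that these can give slow convergence, and replaced them by Leja points for intervals that contain unwanted eigenvalues. They bounded the asymptotic rate for a fixed interval, found the interval that optimizes the bound, and designed two adaptive algorithms, IRL-LSNI and IRL-LSFLE. A central feature of these algorithms is their memory: each new shift depends on all earlier ones. The approach was developed further in [3].

An actual run stops when the residuals are small. This shows that the Ritz values are close to eigenvalues, but not to which ones. We ask whether the results of [7] can be strengthened to a guarantee that the accepted eigenvalues are the smallest.

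Let the spectrum lie in $[-1,1]$, let $g$ be the smallest gap between eigenvalues, and let $s$ be the smallest modulus of an eigenvector component of the initial vector. Without restarts, a tolerance of order $sg$ suffices. With Leja shifts the situation is different.

* For the optimal fixed interval, any $p\ge1$, any $k\ge5$ and small $g$, the tolerance $g^{k-3}$ can be too large (Theorem 3.1). A tolerance of order $s(g/3)^{k+3}$ suffices (Theorem 3.2).
* For both adaptive algorithms, with $k/p$ a fixed integer and $p$ large, an exponentially small tolerance can be too large although $g\ge n^{-4}$ and $s\ge n^{-2}$ (Theorem 4.4). One matrix defeats all such initial vectors, and hence a random one with probability tending to one.
* For tolerances at most $sg/11$, these algorithms return the correct eigenvalues if and only if every shift used exceeds the largest accepted Ritz value by more than the tolerance (Theorem 5.1).

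The adaptive algorithms fail because of their memory. The second group of Leja points avoids the region treated by the first group, and thereby undoes part of the damping.

We comment on earlier work. Misconvergence of the unrestarted process, caused by close eigenvalues or small initial components, is classical [14]. Van Dorsselaer, Hochstenbach and van der Vorst [9] bound its probability for the extreme eigenvalues. In our examples the residuals are far below $sg$, so this mechanism is excluded. Embree [10] showed that exact shifts can fail for nonsymmetric matrices and specially chosen initial vectors; for symmetric matrices they converge [1, 15]. Convergence bounds for polynomial restarting [4, 7] and for single-vector Krylov methods [12] contain products of about $k$ inverse gaps, whose logarithm is added to the iteration count. We show that under Leja shifts such a product also determines whether the answer is correct. A recent discussion of restarting is given in [8]. We know of no earlier failure example for the algorithms of [7].

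Section 2 fixes notation and collects standard facts. Section 3 treats a fixed interval, and Section 4 the adaptive algorithms. Section 5 gives the safeguarded stopping criterion, and Section 6 states the limitations of the results.

## 2. The implicitly restarted Lanczos method.

All arithmetic is exact. Let $A$ be symmetric, with eigenvalues $-1\le\lambda_1<\dots<\lambda_n\le1$ and orthonormal eigenvectors $u_i$. Let $v$ be the unit initial vector, and put

$$l=k+p,\qquad g=\min_i(\lambda_{i+1}-\lambda_i),\qquad s=\min_i|u_i^Tv|.$$

If $\psi$ is the monic polynomial whose zeros are the shifts applied so far, the method holds a Lanczos factorization $AV=VH+fe_l^T$, in which the columns of $V$ are an orthonormal basis of

$$\mathbf E(\psi)=\{\psi(A)R(A)v:\ \deg R<l\}.\tag{2.1}$$

We assume that $\psi(A)v$ has components along more than $l$ eigenvectors, so that $f\neq0$. This holds in all our examples. Let $\theta_1<\dots<\theta_l$ be the Ritz values, $x_i$ the unit Ritz vectors, and $\rho_i=\|Ax_i-\theta_ix_i\|\le\|f\|$. We use three standard facts [13]:

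* $\theta_i\ge\lambda_i$.
* An eigenvalue lies strictly between any two Ritz values.
* $x_i=X_i(A)v$, where $X_i$ is a multiple of $\psi(z)\prod_{j\ne i}(z-\theta_j)$.

The method stops as soon as

$$\rho_i\le\varepsilon,\qquad 1\le i\le k.\tag{2.2}$$

The test in [7, (4.2)] has $\varepsilon|\theta_i|$ on the right. For $A+2I$ this differs from (2.2) by a factor of at most 3, and our failure proofs leave room for that factor. The index in [7, (4.2)] is printed as running to $k+p$. We read it as running over the $k$ wanted pairs, since the adaptive shifts are designed to damp all other eigenvectors. Theorem 3.1 holds under either reading, whereas Theorem 4.4 uses ours.

Suppose that (2.2) holds with $\varepsilon\le g/4$. Then each $\theta_i$, $i\le k$, is within $\varepsilon$ of one eigenvalue $\alpha_i$ and at least $3g/4$ from all others. The part of $x_i$ orthogonal to the corresponding eigenvector has norm at most

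$$4\rho_i/(3g)\le1/3.\tag{2.3}$$

Since the $x_i$ are orthogonal, $\alpha_1<\dots<\alpha_k$. Since $\|v\|=1$, and since an eigenvalue separates $\theta_k$ from $\theta_{k+1}$,

$$|X_i(\alpha_i)|\ge1/2,\qquad \alpha_k<\theta_{k+1}.\tag{2.4}$$

We call the $\alpha_i$ the accepted eigenvalues. The answer is *correct* if $\alpha_i=\lambda_i$ for all $i\le k$.

We also need some classical inequalities; see [6]. Let $F$ have degree at most $d$, let $J$ be an interval of length $|J|$ with Green function $G_J$, and let $\|F\|_J=\max_J|F|$. Markov's inequality gives

$$\|F/(z-\zeta)\|_J\le2d^2|J|^{-1}\|F\|_J\qquad\text{if }\zeta\in J,\ F(\zeta)=0.\tag{2.5}$$

With $T_d$ the Chebyshev polynomial, $x$ real and $z$ complex,

$$|F(x)|\le T_d\Big(1+\frac{2\,\mathrm{dist}(x,J)}{|J|}\Big)\|F\|_J,\qquad |F(z)|\le e^{dG_J(z)}\|F\|_J.\tag{2.6}$$

Finally, let $\zeta_1,\dots,\zeta_N$, $N>d$, be the zeros of the Chebyshev polynomial of degree $N$ for $J$. Expanding $F$ in Legendre and Chebyshev polynomials, respectively, gives

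$$\|F\|_J\le\frac{d+1}{|J|^{1/2}}\|F\|_{L^2(J)},\qquad \|F\|_J^2\le\frac{2d+1}{N}\sum_{j=1}^NF(\zeta_j)^2.\tag{2.7}$$

## 3. Leja shifts for a fixed interval.

In this section the shifts are classical Leja points for $\mathbf K=[0,1]$. Thus $z_0=1$, and $z_m$ maximizes $|\psi_m|$ on $\mathbf K$, where $\psi_m(z)=\prod_{j<m}(z-z_j)$. In particular, $z_1=0$. Put $M_m=\|\psi_m\|_{\mathbf K}$.

Andrievskii and Nazarov [2] proved a bound for the Lebesgue constant $\Lambda_m$ of interpolation at $m$ real Leja points. For an interval it yields $\Lambda_m\le Cm^{13/4}$, with an absolute constant $C$. We use it through the estimates

$$M_m\le2(1+\Lambda_m)4^{-m},\qquad |\psi_m(-\xi)|\ge\frac{\xi\,T_{m-1}(1+2\xi)}{\Lambda_m}M_m\quad(\xi>0).\tag{3.1}$$

The first holds because $\psi_m$ is the interpolation error for $z^m$. For the second, let $\Sigma=\sum_{j<m}|\psi_m'(z_j)|^{-1}$. Interpolation of $T_{m-1}(1-2z)$ gives $T_{m-1}(1+2\xi)\le|\psi_m(-\xi)|\Sigma/\xi$. Evaluation of the Lebesgue function at $z_m$ gives $M_m\Sigma\le\Lambda_m$.

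By [7, Theorem 3.5], the interval that optimizes the asymptotic bound is $[\lambda_{l+1},\lambda_n]$. Our first example uses exactly this interval.

**THEOREM 3.1.** *Fix $k\ge5$, $p\ge1$ and $s_0>0$. For every sufficiently small $g$ there is a matrix of order $2l+3$, with spectrum in $[-1,1]$, smallest gap $g$ and $[\lambda_{l+1},\lambda_n]=\mathbf K$, that has the following property. For every initial vector with $s\ge s_0$ and every $\varepsilon\in[g^{k-3},g^2]$, the IRL method with Leja shifts for $\mathbf K$ stops with $\theta_k>0.004$, although $\lambda_k<0$.*

*Proof.* Constants may depend on $k,p,s_0$. Put $L=\ln(1/g)$ and $\delta=gL^6$. Let $m$ be the largest multiple of $p$ not exceeding $g^{-1/2}/L$.

The function $\varphi=\ln(4^m|\psi_m|)$ has mean zero for the arcsine measure of $\mathbf K$. By (3.1), $\varphi\le B:=13L/8$ on $\mathbf K$ for small $g$. Hence the set where $\varphi\ge-B/8$ has arcsine measure at least $1/9$. The interval $[0,0.005]$ has measure less than $1/18$. We can therefore choose $t_0,\dots,t_p\in[0.005,1)$, separated from each other and from $1$ by a positive constant, such that

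$$|\psi_m(t_i)|\ge e^{-9B/8}M_m=g^{117/64}M_m.\tag{3.2}$$

Let the spectrum consist of

* the $k-1$ points $-\delta-jg$, $0\le j\le k-2$;
* the cluster $\{jg:\ -p-1\le j\le k\}$;
* the points $t_0,\dots,t_p$ and $1$.

Then $\lambda_k=-(p+1)g$, $\lambda_{l+1}=0$ and $\lambda_n=1$.

We first show that the method stops after at most $m$ shifts. The set $Z=\{\lambda_1,\dots,\lambda_{k-1},t_0,\dots,t_p\}$ has $l$ elements. For $x\in Z$ let $\ell_x$ be its Lagrange polynomial for the nodes $Z$, and put $F_x=\psi_m\ell_x/\psi_m(x)$. Then $F_x(A)v\in\mathbf E(\psi_m)$, $F_x(x)=1$, and $F_x$ vanishes at all other eigenvalues outside the cluster.

On the cluster, $|\psi_m|=O(M_m)$ by (2.6), because $m^2g\to0$. If $x=t_i$, then $\ell_x=O(\delta^{k-1})$ there, and (3.2) gives $F_x=o(g^{k-3})$. If $x=\lambda_i$ with $i<k$, then $\ell_x=O(g^{-k})$ there. In this case (3.1) and $m\sqrt\delta\sim L^2$ give $|\psi_m(x)|\ge e^{L^2}M_m$, so again $F_x=o(g^{k-3})$.

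Thus $\mathbf E(\psi_m)$ is within $o(g^{k-3})$ of the invariant subspace belonging to $Z$. Consequently,

$$\|f\|=o(g^{k-3}),\qquad\|V^Tu_k\|=o(g^{k-3}),\tag{3.3}$$

and all $l$ Ritz pairs pass the test.

It remains to show that no cluster eigenvalue can be accepted after $m'\le m$ shifts. By (2.5) and the Leja property, $z_0,\dots,z_{m-1}$ are at least $1/(2m^2)$ apart. Since $z_1=0$,

$$\sum_{j<m,\ j\ne1}1/z_j\le2m^2(1+\ln m)=o(1/g).$$

Hence, on the cluster, $\psi_{m'}(z)$ is a nonzero constant times $1+o(1)$ or times $z(1+o(1))$. The cluster has $l+1$ nonzero points. A polynomial of degree less than $l$ is bounded on the whole cluster by a constant times its maximum on any $l$ of them.

It follows that each cluster component of a vector in $\mathbf E(\psi_{m'})$ is at most a constant times the norm of its other components. By (2.3), a cluster eigenvalue cannot be accepted with residual $O(g^2)$. Only $k-1$ eigenvalues lie below the cluster, so $\alpha_k\ge0.005$. □

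The exponent in Theorem 3.1 is optimal up to an additive constant.

**THEOREM 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let the spectrum lie in $[-1,1]$, let $\lambda_{k+1}\le0$ and $s>0$, and use Leja shifts for $\mathbf K$. If (2.2) holds with $\varepsilon\le c_0s(g/3)^{k+3}$, then the answer is correct.*

*Proof.* Take $c_0\le1$, so that $\varepsilon\le g/4$. If the answer is wrong, some eigenvalue $\lambda\le\lambda_k\le-g$ is not accepted, and $\lambda<\alpha_k$.

Compare the factors of $X_k$ at $\lambda$ and at $\alpha_k$. The quotient $|\lambda-\theta_j|/|\alpha_k-\theta_j|$ is at least $3g/8$ for $j<k$. By (2.4) it is at least $1$ for $j>k$. Therefore

$$\varepsilon\ge s|\lambda-\theta_k||X_k(\lambda)|\ge s(3g/8)^k\,|\psi_m(\lambda)/\psi_m(\alpha_k)|.$$

The last quotient is at least $1$ if $m=0$ or $\alpha_k<0$. Otherwise (3.1) bounds it below by

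$$gT_{m-1}(1+2g)/\Lambda_m\ge c\,g\,e^{m\sqrt g}m^{-13/4}\ge c'g^{21/8},$$

with absolute constants $c,c'>0$. This is a contradiction if $c_0$ is small enough. □

## 4. Leja shifts for adaptively chosen intervals.

We recall Algorithms 4.3 and 4.4 of [7]. Whenever the test fails, they apply $p$ shifts from an interval $[a_j,b_j]$ determined by the current Ritz values. Initially $a_0=\theta_{k+1}$ and $b_0=\theta_l$. Later $b_j=\max\{b_{j-1},\theta_l\}$, and

$$a_j=\min\{a_{j-1},\theta_{k+1}\}\quad\text{(IRL-LSNI)},\qquad a_j=\theta_{k+1}\quad\text{(IRL-LSFLE)}.$$

The first shift is $z_0=b_0$. Every later shift $z_m$ maximizes

$$|z-\theta_{k+1}|\prod_{i<m}|z-z_i|\tag{4.1}$$

over the current interval. We allow any point of the interval at which (4.1) is within a factor $p$ of its maximum. By (2.7), in the runs below this includes maximization over a Chebyshev grid with more than $2p$ points, the kind of grid used in [7].

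In this section $p\to\infty$. We write $a\lesssim b$ for $|a|\le e^{o(p)}|b|$, and $a\approx b$ if also $b\lesssim a$. The arguments apply to arbitrary sequences of admissible data, so all estimates are uniform in the data.

Three lemmas are needed. The first two are variants of standard facts about asymptotically extremal polynomials. The determinant argument in the first goes back to Leja; see [5] for approximate maximizers.

**LEMMA 4.1.** *Let $J$ be a fixed interval with $|J|\le1$, and let $h\ne0$ be a real polynomial of degree at most $p$. Let $t_0,\dots,t_{p-1}\in J$ and $q_j(z)=\prod_{i<j}(z-t_i)$. Suppose that $\|hq_j\|_J\le p^{O(1)}|(hq_j)(t_j)|$ for $j<p$. Then*

$$\|hq_p\|_J\lesssim\min\{\|hQ\|_{L^2(J)}:\ Q\text{ monic of degree }p\}.$$

*Proof.* Let $Q_j$ be the monic orthogonal polynomials for $h^2dx$ on $J$. Put $\tau_j=\|hQ_j\|_{L^2(J)}$ and $e_j=\ln(\|hq_j\|_J/\tau_j)\ge0$. Column operations give

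$$\det[(hQ_j)(t_i)]_{i,j<p}=\prod_{j<p}(hq_j)(t_j).$$

Hadamard's inequality and (2.7) now yield $\sum_{j<p}e_j=O(p\ln p)$. So $e_j=O(\sqrt p\ln p)$ for some $j$ with $p-\sqrt p\le j<p$.

The norms $\|hq_j\|_J$ do not increase with $j$. Removing one zero from $Q_{j+1}$, and using (2.5) and (2.7), gives $\tau_j=O(p^3)\tau_{j+1}$. Thus $e_{j+1}\le e_j+O(\ln p)$, and $e_p=O(\sqrt p\ln p)$. □

**LEMMA 4.2.** *Let $\mu$ be a positive measure, depending on $p$, on a fixed compact interval $J$. Let $Q$ be its monic orthogonal polynomial of degree $d=O(p)$, and assume $\|Q\|_\mu>0$. Let $q$ be monic of degree $d$, with zeros in $J$ and $\|q\|_\mu\lesssim\|Q\|_\mu$. Then $q\approx Q$ uniformly on compact subsets of $\mathbf C\setminus J$. The zero counting measures of $q$ and $Q$, divided by $p$, have the same weak limits along any subsequence.*

*Proof.* Let $\zeta_i$ be the zeros of $Q$, and write $q=Q+\sum_ic_iQ/(z-\zeta_i)$. The terms are mutually orthogonal, and $\|Q/(z-\zeta_i)\|_\mu\ge\|Q\|_\mu/|J|$. Hence $c_i\lesssim1$, and $q/Q\lesssim1$ outside every neighborhood of $J$.

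The function $p^{-1}\ln|q/Q|$ is harmonic outside $J$, including at infinity, where it vanishes. By Harnack's inequality it tends to zero locally uniformly. Its expansion at infinity shows that the moments of the two normalized counting measures differ by $o(1)$. □

**LEMMA 4.3.** *Let $\mathbf U$ be spanned by eigenvectors of $A$ with eigenvalues $\alpha_1<\dots<\alpha_k$. Suppose that every unit vector of $\mathbf U$ is within $\delta$ of a subspace $\mathbf E$, and that all Rayleigh quotients on $\mathbf E_0=\mathbf E\cap\mathbf U^\perp$ are at least $\alpha_k+g$. If $\delta/g$ is sufficiently small, then the Ritz pairs from $\mathbf E$ satisfy $\theta_i=\alpha_i+O(\delta)$ and $\rho_i=O(\delta/g)$ for $i\le k$, with absolute constants. Every unit vector of $\mathbf E$ is within $2\delta$ of $\mathbf U\oplus\mathbf E_0$.*

*Proof.* Orthogonal projection onto $\mathbf E$ maps $\mathbf U$ onto $\mathbf E\ominus\mathbf E_0$. Its isometric polar factor $Y$ satisfies $\|Yu-u\|\le2\delta\|u\|$, which gives the last assertion. Also $\|AYu-YAu\|\le4\delta\|u\|$ for $u\in\mathbf U$.

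So the compression of $A$ to $\mathbf E$ is within $O(\delta)$ of the direct sum of $YA|_{\mathbf U}Y^T$ and the compression to $\mathbf E_0$. By Weyl's inequality and the $\sin\theta$ theorem, $\theta_i=\alpha_i+O(\delta)$, and $x_i$ is within $O(\delta/g)$ of an eigenvector for $\alpha_i$. □

**THEOREM 4.4.** *Let $\kappa$ be a positive integer. There is a $\gamma>0$ such that, for all sufficiently large $p$ and $k=\kappa p$, some symmetric matrix of order $n=5k+12p$, with spectrum in $[-1,1]$ and $g\ge n^{-4}$, has the following property. For every initial vector with $s\ge n^{-2}$ and every tolerance*

$$e^{-\gamma p}\le\varepsilon\le n^{-7},$$

*both IRL-LSNI and IRL-LSFLE, with the test (2.2), stop after exactly two restarts with $\theta_k-\lambda_k>0.98$. They skip $2k+6p$ eigenvalues below $\alpha_k$, and the final basis satisfies $\|V^Tu_k\|\le e^{-\gamma p}$.*

A vector drawn uniformly from the unit sphere satisfies $s\ge n^{-2}$ with probability at least $1-n^{-1/2}$.

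The construction is guided by the electrostatic description of Ritz values, as in [11]. The first $p$ shifts damp a short interval near $1$, so that $\theta_{k+1}$ falls into a cluster near $0$. The next $p$ shifts avoid the short interval and restore part of its weight. The cluster then disappears from the Krylov subspace, while the eigenvalues to its left remain.

*Proof.* **Step 1. A family of matrices.** Let $\Delta>0$ be a small constant, depending only on $\kappa$, with $\Delta^{2/5}\le0.005$. Error terms may depend on $\Delta$ and $\kappa$. Put

$$D=\tfrac12\Delta e^{-12\kappa/\sqrt\Delta},\qquad\gamma=\tfrac14\sqrt D,\qquad\eta=p^{-2},\qquad N=2k+6p.$$

Let $\sigma$ be the average of the arcsine measures of the intervals $[-\Delta,-t]$, $D\le t\le\Delta/2$, with respect to the probability measure $\sqrt\Delta\,dt/(12\kappa t)$. For $w\in[\Delta^{3\kappa/5},\Delta^{2\kappa/5}]$, let the spectrum consist of

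* the points $\lambda_i\in[-\Delta,-D]$ with $\sigma([-\Delta,\lambda_i])=i/k$, $1\le i<k$;
* the $N$ Chebyshev zeros for $S=[0,\eta]$;
* the point $y=0.99$;
* the $N$ Chebyshev zeros for $W=[1-w,1]$.

An interval of length $r$ has $\sigma$-measure at most $\sqrt{2r/\Delta}$, so the gaps in the first group are at least $\Delta/(2k^2)$. Those in $S$ and $W$ are at least $2\eta/N^2$ and $2w/N^2$. Hence $g\ge n^{-4}$ for large $p$.

If $\deg F<N$, then (2.7) and $s\ge n^{-2}$ show that the parts of $F(A)v$ belonging to $S$ and $W$ have norms $\approx\|F\|_S$ and $\approx\|F\|_W$. This applies to every vector considered below.

Let $\omega(z)=\prod_{i<k}(z-\lambda_i)$. We claim that

$$(\Delta/8)^k\lesssim\omega(0)\lesssim\Delta^k,\qquad \omega'(\lambda_i)\gtrsim e^{-p\sqrt{|\lambda_i|}}\,\omega(0)\quad(i<k).\tag{4.2}$$

Put $U(x)=\int\ln|x-z|\,d\sigma(z)$. A Riemann sum gives $\ln|\omega(0)|=kU(0)+O(1)$. Each of the averaged intervals has capacity at least $\Delta/8$, so $\ln(\Delta/8)\le U(0)\le\ln\Delta$. This proves the first claim.

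For the second, compare each term $\ln|\lambda_j-\lambda_i|$ with the mean of $\ln|z-\lambda_i|$ over the quantile interval adjacent to $\lambda_j$ on the side of $\lambda_i$. The logarithm is negative on the two unused end intervals, so $\ln|\omega'(\lambda_i)|\ge kU(\lambda_i)$.

For real $x\ge-\Delta$, the Green function of $[-\Delta,-t]$ is $2\,\mathrm{arsinh}\sqrt{(x+t)_+/(\Delta-t)}$. Its values at $0$ and at $-\xi\in[-\Delta,0]$ differ by at most $2\sqrt{2/\Delta}\min\{\sqrt t,\xi/\sqrt t\}$. Hence

$$\kappa\big(U(0)-U(-\xi)\big)\le\frac{\sqrt2}{6}\int_0^\infty\min\Big\{\sqrt t,\frac{\xi}{\sqrt t}\Big\}\frac{dt}t=\frac{2\sqrt2}3\sqrt\xi\le\sqrt\xi,$$

which proves (4.2).

**Step 2. The first $p$ shifts.** The polynomials $F=z^{k-3}(z-y)R$, $\deg R\le p+1$, give a subspace of $\mathbf E(1)$ of dimension $p+2$. By (2.6),

$$\|F\|_{[-\Delta,\Delta]}\lesssim\big(8(2\Delta)^\kappa/w\big)^p\|F\|_W.$$

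The base is less than $1$ for small $\Delta$. So all Rayleigh quotients on this subspace are at least $1-w-o(1)>y$, and $\theta_{k-1}>y$. An eigenvalue separates $\theta_{k-1}$ from $\theta_k$. Therefore

$$\theta_k,\ a_0,\ b_0\in W\qquad\text{in the initial factorization}.\tag{4.3}$$

Let $a(w)$ be the value of $a_0$ for the flat vector, whose eigenvector components all equal $n^{-1/2}$. It depends continuously on $w$. We claim that, for every admissible $v$,

$$a_0=a(w)+o(1),\qquad b_0=1-o(1).\tag{4.4}$$

The initial Ritz values are the zeros of the orthogonal polynomial of degree $l$ for the spectral measure of the initial vector. The measures of $v$ and of the flat vector agree within factors $n^{O(1)}$, so Lemma 4.2 applies to their orthogonal polynomials. Pass to a subsequence along which $w$, $a(w)$, $a_0$, $b_0$ and the normalized counting measures converge. Let $\varrho$ be the common limit of these measures.

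The measure $\varrho$ charges every nondegenerate compact interval $I$ interior to the limit of $W$. To see this, consider the $l$-point Gauss rule for the flat vector. By the Weierstrass theorem, it integrates a fixed continuous function with error $o(1)$. So its total weight in $I$ is bounded below by a positive constant.

The weight at a node $\theta$ is at most $n^{-1}\sum_iR(\lambda_i)^2$ whenever $\deg R<l$ and $|R(\theta)|=1$. Take

$$R(z)=\frac{2T_d((z-\theta)/2)}{d(z-\theta)},$$

with $d$ the largest odd integer not exceeding $l$. Then $|R(z)|\le\min\{1,2/(d|z-\theta|)\}$ on $[-1,1]$. Near $I$ the eigenvalues have spacing of order $1/p$, so each weight in $I$ is $O(1/p)$. Thus $\varrho(I)>0$.

Both $a_0$ and $a(w)$ are $(k+1)$st zeros, so $\varrho$ has no mass strictly between their limits. It also has no mass to the right of the limit of $b_0$. This proves (4.4).

Let $h$ be the monic polynomial whose zeros are the first $p$ shifts. Let $h_w$ be the monic Legendre polynomial of degree $p$ for $[a(w),1]$. Map $[a_0,b_0]$ onto $[0,1]$. By (2.5), the first factor of (4.1) costs only $O(p^2)$, so Lemma 4.1 applies with weight $1$.

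By Lemma 4.2, the mapped shifts have the same limit distribution as the Legendre zeros. This is the arcsine law, whose distribution function is continuous and strictly increasing. With (4.4), it follows that the ordered zeros of $h$ and $h_w$ differ by at most some positive $\nu=o(1)$.

In particular, $h\approx h_w$ on $J=[0,0.98]$. Moreover,

$$\|hF\|_W\approx\|h_wF\|_W\qquad\text{if $F$ has only real zeros and degree }O(p).\tag{4.5}$$

Indeed, for $x\in W$, comparison of the linear factors and (2.6) give

$$|(hF)(x)|\le(1+\sqrt\nu)^p\,|(h_wF)(x+i\sqrt\nu)|\lesssim\|h_wF\|_W.$$

The roles of $h$ and $h_w$ can be interchanged.

**Step 3. The choice of $w$.** Let $Q_w$ be the monic orthogonal polynomial of degree $p$ for the decreasing weight $h_w^2$ on $J$. We use two classical properties of decreasing weights:

* The ordered zeros of $Q_w$ lie to the left of the corresponding Legendre zeros for $J$ [16, Theorem 6.12.2].
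* The maximum of $|h_wQ_w|$ on $J$ is attained at $0$ [16, Theorem 7.2].

The Legendre polynomial satisfies $P_p(\cosh t)\ge e^{pt}/(2p+1)$. Also $\cosh(2\sqrt\xi)\le1+2\xi/0.98$ for $0\le\xi\le\Delta$, and $\cosh(1/5)\le2(0.99)/0.98-1$. The first property therefore gives

$$\frac{Q_w(-\xi)}{Q_w(0)}\gtrsim e^{2p\sqrt\xi}\quad(0\le\xi\le\Delta),\qquad \frac{Q_w(x)}{Q_w(0)}\gtrsim e^{p/5}\quad(y\le x\le1).\tag{4.6}$$

The second gives $|(h_wQ_w)(0)|\ge\|h_wQ_w\|_{[0,1/2]}\ge4^{-p}8^{-p}$.

For a real polynomial $G\neq0$, define

$$\mathcal M(G)=\min\{\|GR\|_W:\ \deg R\le p,\ R(0)=1\}.$$

By the alternation theorem, the minimizer $R_G$ is such that $|G|R_G$ takes the values $\pm\mathcal M(G)$ alternately at $p+1$ points of $W$. So $R_G$ has $p$ zeros in $W$, and $|R_G|\le1$ on $S$. Lagrange interpolation at the alternation points gives

$$\|GR\|_W\ge\mathcal M(G)\|R\|_S\qquad(\deg R\le p).\tag{4.7}$$

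The function $\Phi(w)=\mathcal M(h_wQ_w\omega)/|(h_wQ_w\omega)(0)|$ is continuous and does not depend on $v$. It satisfies

$$\Big(\frac{w^2}{16(2\Delta)^\kappa}\Big)^p\lesssim\Phi(w)\lesssim\Big(\frac{32\cdot16^\kappa w^2}{\Delta^\kappa}\Big)^p.$$

For the upper bound, take $R=(1-z)^p$. On $W$ we have $|h_wR|\le w^{2p}$, $|Q_w|\le1$ and $|\omega|\le2^k$; now use (4.2). For the lower bound, use (4.6), the estimate $\omega/\omega(0)\gtrsim(2\Delta)^{-k}$ on $W$, and $|(h_wR)(0)|\le(4/w)^{2p}\|h_wR\|_W$.

For small $\Delta$ and large $p$, it follows that $\Phi(\Delta^{3\kappa/5})<1$ and $\Phi(\Delta^{2\kappa/5})>e^p$. We fix $w$ so that

$$\Phi(w)=e^{2\gamma p}.$$

This completes the definition of the matrix.

Put $G=hQ_w\omega$ and $M=|G(0)|$. Applying (4.5) to the two minimizers gives $\mathcal M(G)\approx e^{2\gamma p}M$. Remove two zeros from $R_G$, and normalize the resulting polynomial $r$ by $r(0)=1$. It has $p-2$ zeros, all in $W$. By (2.5),

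$$\|Gr\|_W\lesssim e^{2\gamma p}M.\tag{4.8}$$

Note that $|hr|\ge|h(0)|$ on the negative axis. Also $h\omega r\approx(h\omega)(0)$ on $S$, and the same holds without the factor $r$, because the zeros stay away from $S$ and $p\eta\to0$.

**Step 4. The factorization after one restart.** The polynomials

$$F=h\,r\,(z-y)\,\omega\cdot\Big(c+c'z+\sum_{i<k}\frac{c_i}{z-\lambda_i}\Big)$$

give a subspace of $\mathbf E(h)$ of dimension $k+1$. Let $B$ be the largest modulus of the coefficients $c,c',c_i$. Let $Y$ be the maximum of $|F|$ over the eigenvalues below $\eta$, and put $M_1=|(h\omega)(0)|$.

Evaluation at $\lambda_i$ and (4.2) give $c_i\lesssim Ye^{p\sqrt\Delta}/M_1$. Evaluation at two eigenvalues in $S$ then gives the same bound for $c$ and $c'$. By (4.6) and (4.8),

$$\|F\|_W\lesssim BM_1e^{(2\gamma-1/5)p}\lesssim Ye^{(2\gamma+\sqrt\Delta-1/5)p}.$$

The exponent is negative, and $F(y)=0$. So all Rayleigh quotients on this subspace are at most $2\eta$ for large $p$. Consequently,

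$$0<\lambda_k\le\theta_k<\theta_{k+1}\le2\eta\qquad\text{after one restart}.\tag{4.9}$$

Both algorithms therefore choose $a_1=\theta_{k+1}\in(0,2\eta]$ and $b_1\in W$.

**Step 5. The next $p$ shifts.** Let $q_j$ be the monic polynomial whose zeros are the first $j$ new shifts, and let $q=q_p$. The function (4.1) is $|hR|$, where $R=(z-a_1)q_j$ has degree at most $p$.

On $[0.98,1]$ we have $|h|\le0.02^p$ and, by (2.6), $|R|\le10^p\|R\|_{[1/4,1/2]}$. On $[1/4,1/2]$ we have $|h|\ge4^{-p}$. Hence

$$\|hR\|_{[0.98,1]}\le0.8^p\,\|hR\|_{[1/4,1/2]},$$

and all new shifts lie in $J$.

Dropping the factor $z-a_1$ costs $O(p^2)$ by (2.5). Enlarging $[a_1,0.98]$ to $J$ costs $O(1)$ by (2.6). So Lemma 4.1 applies. Since $h\approx h_w$ on $J$,

$$\|h_wq\|_J\lesssim\|h_wQ_w\|_{L^2(J)}\le|(h_wQ_w)(0)|.$$

This estimate and Lemma 4.2 yield

$$q\lesssim Q_w(0)\ \text{ on }S,\qquad q\approx Q_w\ \text{ on }[-\Delta,-D]\cup[y,1].\tag{4.10}$$

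**Step 6. The factorization after two restarts.** Let $\mathbf E=\mathbf E(hq)$ and $F=hq\omega r$. From (4.2), (4.6), (4.8) and (4.10) we obtain

$$\|F\|_{S\cup W}\lesssim e^{2\gamma p}M,\qquad F'(\lambda_i)\gtrsim e^{p\sqrt{|\lambda_i|}}M\ge e^{4\gamma p}M\quad(i<k).$$

Since $y$ is at least $0.005$ from $W$, we also have, for small $\Delta$,

$$F(y)\gtrsim0.005^{2p}(2\Delta)^{-k}M\ge e^{4\gamma p}M.$$

The polynomials $F$ and $(z-y)F/(z-\lambda_i)$, $i<k$, represent vectors of $\mathbf E$. Each vanishes at all but one of the points $\lambda_1,\dots,\lambda_{k-1},y$. Let $\mathbf U$ be the invariant subspace belonging to these $k$ points. The estimates show that every unit vector of $\mathbf U$ is within $\delta\lesssim e^{-2\gamma p}$ of $\mathbf E$.

The polynomial $hq$ vanishes at none of these points. So every vector in $\mathbf E_0=\mathbf E\cap\mathbf U^\perp$ is represented by $hq\omega R$ with $\deg R\le p$. By (4.7) and (4.10),

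$$\|hq\omega R\|_S\lesssim M\|R\|_S\lesssim e^{-2\gamma p}\|hq\omega R\|_W.\tag{4.11}$$

Thus all Rayleigh quotients on $\mathbf E_0$ exceed $0.994$ for large $p$. Lemma 4.3 gives $\rho_i\lesssim e^{-2\gamma p}$ for $i\le k$, so the test is passed.

The accepted eigenvalues are $\lambda_1,\dots,\lambda_{k-1},y$. All $N$ eigenvalues in $S$ are skipped, and $\theta_k-\lambda_k\to0.99$. The last assertion of Lemma 4.3 and (4.11) give $\|V^Tu_k\|\lesssim e^{-2\gamma p}$.

**Step 7. No earlier stop.** Suppose that the test is passed, even with tolerance $3n^{-7}$, in one of the first two factorizations. By (4.3) and (4.9), $\alpha_k$ is one of the $N$ Chebyshev zeros in $W$ or in $S$. Since $\deg X_k<k+2p$, (2.7) gives

$$X_k(\alpha_k)^2\le(\kappa+2)\sum X_k(\zeta)^2,$$

where the sum extends over the other zeros of that group.

So the component of $x_k$ for $\alpha_k$ is at most $O(n^2)$ times the norm of its other components. By (2.3), that norm is $O(n^{-3})$. This contradicts $\|x_k\|=1$. □

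The examples also restrict the errors that an implementation can tolerate. The Lanczos relation gives $|u_k^Tf|\le2\|V^Tu_k\|$. Removing the $u_k$-components from $V$ and $f$ is therefore a perturbation of size $o(g^{k-3})$ in (3.3), and of size $O(e^{-\gamma p})$ in Theorem 4.4.

After this one perturbation, all later vectors computed exactly are orthogonal to $u_k$, whatever the tolerance. Thus a guarantee against arbitrary small perturbations requires a number of digits that grows at least linearly with $k$. This is a worst-case statement; ordinary rounding errors may reintroduce the lost component.

## 5. A safeguarded stopping criterion.

In both examples, shifts lie to the left of an accepted eigenvalue. For tolerances below a fixed multiple of $sg$, this characterizes failure. The proof bounds a Lanczos polynomial at an omitted eigenvalue, an idea used for extreme eigenvalues in [9].

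**THEOREM 5.1.** *Let the shifts be any real numbers not smaller than $\lambda_{k+1}$. Let $z_*$ be the smallest shift applied so far, with $z_*=\infty$ if there is none. Suppose that $s>0$ and that (2.2) holds with $\varepsilon\le sg/11$. Then the answer is correct if and only if*

$$\theta_k+\varepsilon<z_*.\tag{5.1}$$

*Proof.* If the answer is correct, then $\theta_k+\varepsilon\le\lambda_k+2\varepsilon<\lambda_{k+1}\le z_*$.

Conversely, (5.1) implies $\alpha_k<z_*$. Suppose that an eigenvalue $\lambda<\alpha_k$ is not accepted.

First let $\lambda<\alpha_1$. All zeros of $X_1$ lie to the right of $\alpha_1$, so $|X_1(\lambda)|\ge1/2$ by (2.4). Then $\varepsilon\ge s|\lambda-\theta_1|/2\ge3sg/8$, a contradiction.

Now let $\alpha_i<\lambda<\alpha_{i+1}$ with $i<k$. Let $\Psi$ be a multiple of $\psi\prod_{j\le l}(z-\theta_j)$ with $\|\Psi(A)v\|=1$. Then $|\Psi(\lambda)|\le1/s$ and $X_j=\pm\rho_j\Psi/(z-\theta_j)$. Put

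$$F=\frac{\Psi}{(z-\theta_i)(z-\theta_{i+1})},\qquad d=\theta_{i+1}-\theta_i.$$

By (2.4), $|F|\ge1/(4\varepsilon d)$ at $\alpha_i$ and at $\alpha_{i+1}$. All zeros of $F$ are real and lie outside $[\alpha_i,\alpha_{i+1}]$. So $\ln|F|$ is concave on this interval, and the same bound holds at $\lambda$. Therefore

$$\frac1s\ge|\Psi(\lambda)|\ge\frac{(3g/4)(d/2)}{4\varepsilon d}=\frac{3g}{32\varepsilon},$$

which contradicts $\varepsilon\le sg/11$. □

The hypothesis on the shifts holds for all three algorithms of [7], because $\theta_{k+1}\ge\lambda_{k+1}$ at every restart. Their termination step can thus be replaced by the following one, at the cost of storing one number.

**ALGORITHM 5.2.** *Safeguarded termination:* stop if both (2.2) and (5.1) hold; otherwise restart and update $z_*$.

For $\varepsilon\le sg/11$, this step rejects every wrong answer and delays no correct one. It detects the failures in Theorems 3.1 and 4.4.

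The proof of correctness used only $\alpha_k<z_*$. This inequality is automatic for two rules without memory.

* With exact shifts, $\theta_k$ never increases, and an eigenvalue separates it from the shifts chosen at the same restart.
* With Chebyshev shifts for $[\theta_{k+1},b]$, where $b\ge\lambda_n$, the filter is at least as large in modulus to the left of $\theta_{k+1}$ as anywhere on this interval. It preserves the property that a Rayleigh quotient is at most $\theta_{k+1}$. So $\theta_{k+1}$ never increases, and (2.4) applies.

Neither rule can return a wrong answer on the examples of Sections 3 and 4, for the tolerances considered there.

## 6. Conclusion.

The asymptotic bounds for Leja shifts do not prevent a run from passing very close to a wrong invariant subspace and stopping there. For the optimal fixed interval, the tolerance needed to exclude this is $g^{k+O(1)}$ for fixed $k$, $p$ and $s$, with the additive term between $-3$ and $3$. For the two adaptive algorithms, no tolerance bounded below by a fixed power of $sg/n$ suffices for all $k$ and $p$. The comparison (5.1) makes the tolerance $sg/11$ sufficient in every case.

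Theorem 4.4 is asymptotic, and its constant $\gamma$ is extremely small. We report no numerical experiments and make no claim about how often the failure occurs in practice. The theorem allows $p$ to be an arbitrarily small fixed fraction of $k$, but it requires $p\to\infty$. Whether the adaptive algorithms can fail in the same way for bounded $p$ remains open.
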